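# SUPPORT PRICES AND TRANSVERSALITY WITHOUT INTERIOR POINTS IN CONVEX DYNAMIC OPTIMIZATION WITH FREE DISPOSAL

Claude

*Autonomous unpublished manuscript*

We study discrete-time, infinite-horizon problems with convex technologies and free disposal, whose states lie in the positive cone of an arbitrary ordered vector space. Suppose that a path can be scaled down by a fixed proportion at a finite total loss of payoff. We prove that it is catching-up optimal if and only if it has support prices under which the value of the state tends to zero. No topology, interior point, differentiability, or convergence of payoff sums is assumed. The prices are finite on every reachable state but may be infinite elsewhere, and an example shows that this cannot be avoided. The necessity theorem of Coşar and Green (2016) follows, with continuous prices and without its differentiability assumption. In function spaces, an exclusion assumption makes the prices integrals, as those authors conjectured. We apply the results to the no-Ponzi condition under unbounded shocks.

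**Keywords:** Dynamic Optimization, Transversality Condition, Support Prices, Ordered Vector Spaces

## 1. INTRODUCTION

This paper characterizes optimal paths by support prices and a transversality condition (TVC) in convex infinite-horizon models with nonnegative stocks and free disposal. The difficult half of such a characterization is to construct the prices. The usual tool is a separating hyperplane theorem, which needs an interior point, and the positive cones of most infinite-dimensional commodity spaces have none. We separate within the cone instead. A scalar condition at each date then takes the place of interiority.

Weitzman (1973) gave the characterization for Euclidean state spaces and summable payoffs. McKenzie (1974, 1976) and Michel (1990) treat more general finite-dimensional concave models under interiority conditions. Zilcha (1976) and Papageorgiou (1994a, 1994b) obtain prices for stochastic models with essentially bounded states, again using interior points. Ekeland and Scheinkman (1986) and Kamihigashi (2001, 2003, 2005) derive the TVC by shrinking the optimal path proportionally. Kamihigashi's stochastic results are very general, but they are expressed through directional derivatives and do not construct linear prices for nonsmooth models. More recent maximum principles dispense with convexity but rely on differentiable or Lipschitz data; see Bachir and Blot (2017), Frankowska and Sagara (2018), and Khlopin (2019).

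Our starting point is Theorem 3 of Coşar and Green (2016), which yields support prices and the TVC in an ordered Banach space. Its ten assumptions include a positive cone with nonempty interior, an optimal state that can be perturbed in every direction, and a differentiable value function. The first of these excludes infinite-dimensional $L^q$ spaces with $q<\infty$. In $L^\infty$, the second requires the optimal stock to be bounded away from zero.

We remove all three, allowing a price to be infinite on bundles that the economy cannot reach. For convex technologies with nonnegative states and free disposal of output, the results are as follows.

1. If the path can be scaled down permanently at finite loss, catching-up optimality is equivalent to the existence of support prices with $p_t(x_t)\to0$ (Theorem 4, the main result).
2. If the economy can merely spare some fraction of $x_t$ at each single date at finite loss, weak maximality is equivalent to the existence of support prices with a relative TVC (Theorem 3).
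3. In the model of Coşar and Green, five of the ten assumptions suffice for prices and the TVC. Their interiority assumptions serve only to make the prices continuous, and differentiability is not needed (Corollary 1).
4. Without either scaling condition, there is an exact test for the existence of support prices with $p_t(x_t)\to0$. It involves one number per date (Corollary 2).
5. In function spaces, the prices of Theorem 4 can be taken to be integrals under an exclusion assumption (Theorem 6). This assumption is automatic in stochastic models whose technology can be operated event by event (Corollary 3).

The intuition is simple. Value each bundle at the least payoff that must be sacrificed to obtain it. Optimality makes this valuation nonnegative, and convexity makes it subadditive. A nonnegative subadditive valuation can be lowered until it is additive. It cannot fall to $-\infty$ along the way, which is the failure that an interior point ordinarily prevents. It remains to show that the value of $x_t$ is finite, and for this the economy need only be able to spare a little of $x_t$.

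## 2. NOTATION AND DEFINITIONS

For $t=0,1,\dots$, let $V_t$ be a real vector space and $P_t\subseteq V_t$ a convex cone containing $0$. Write $y\le z$ if $z-y\in P_t$. Technology and preferences are described by sets
$$\Phi_t\subseteq P_t\times\mathbf R\times P_{t+1}.$$
A *transition* $(y,v,y')\in\Phi_t$ has input $y$, payoff $v$, and output $y'$.¹

A *path from date $t$* is a sequence $\langle y_s,v_s\rangle_{s\ge t}$ with $(y_s,v_s,y_{s+1})\in\Phi_s$ for all $s\ge t$. Given $\bar x\in P_0$, a path from date $0$ is *feasible* if $y_0\le\bar x$. The sets of *reachable* states are
$$H_0=\{y\in P_0\mid y\le\bar x\},\qquad H_{t+1}=\{y'\mid (y,v,y')\in\Phi_t\text{ for some }y\in H_t,\ v\in\mathbf R\}.$$

Throughout, $\langle x_t,u_t\rangle$ is a fixed feasible path with $x_0=\bar x$. For another feasible path, put
$$D_T=\sum_{t=0}^{T-1}(v_t-u_t).$$
The fixed path is *optimal* if $\limsup_T D_T\le0$ for every feasible path. This is the catching-up criterion of Gale (1967a). It is *weakly maximal* (Brock 1970) if $\liminf_T D_T\le 0$ for every feasible path. A path from date $t$ is *good* if
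$$\liminf_{T\to\infty}\sum_{s=t}^{T-1}(v_s-u_s)>-\infty .$$

We use two structural assumptions.

**A.1.** *Each $\Phi_t$ is convex.*

**A.2.** *If $(y,v,y')\in\Phi_t$ and $0\le y''\le y'$, then $(y,v,y'')\in\Phi_t$.*

A *price* on a cone $P$ is a function $p:P\to[0,\infty]$ such that
$$p(y+z)=p(y)+p(z),\qquad p(\alpha y)=\alpha p(y)\quad(\alpha\ge0),\tag{1}$$
where $0\cdot\infty=0$. Every price is nondecreasing.²

Prices $p_t$ on $P_t$ *support* the fixed path if, for every $t$, $p_t(x_t)<\infty$ and
$$v+p_{t+1}(y')\le\big[u_t+p_{t+1}(x_{t+1})-p_t(x_t)\big]+p_t(y)\quad\text{for all }(y,v,y')\in\Phi_t.\tag{2}$$
By (2), an input of finite value can only yield outputs of finite value. Hence, by induction, *support prices are finite on every $H_t$*. Along any feasible path, (2) is therefore the usual profit-maximization inequality between real numbers.

## 3. SUFFICIENT CONDITIONS FOR OPTIMALITY

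The classical telescoping argument is unaffected by infinite prices.

**THEOREM 1.** *Suppose that $\langle p_t\rangle$ supports $\langle x_t,u_t\rangle$. If*
$$\liminf_{t\to\infty}\,[p_t(x_t)-p_t(y_t)]\le0\quad\text{for every good feasible path }\langle y_t,v_t\rangle,\tag{3}$$
*then $\langle x_t,u_t\rangle$ is weakly maximal. If*
$$\lim_{t\to\infty}p_t(x_t)=0,\tag{4}$$
*then it is optimal.*

**Proof.** Along a feasible path all values are finite, and (2) gives
$$v_t-u_t\le[p_t(y_t)-p_t(x_t)]-[p_{t+1}(y_{t+1})-p_{t+1}(x_{t+1})].$$
Summing and using $p_0(y_0)\le p_0(x_0)$, we get
$$D_T\le p_T(x_T)-p_T(y_T)\le p_T(x_T).$$
Both claims follow, since a path that is not good has $\liminf_T D_T=-\infty$. ■

Condition (3) is a relative TVC of the kind studied by Michel (1990), and (4) is Weitzman's.

## 4. NECESSARY CONDITIONS FOR OPTIMALITY

We begin with the result that replaces the separating hyperplane theorem. It is a variant of the sandwich theorems for semigroups and cones (Fuchssteiner 1974; Roth 2000; Keimel 2008), and its proof uses the minimal-sublinear-functional method of that literature. Think of $(a,r,b)$ as an activity that uses $a$, supplies $b$, and earns $r$.

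**THEOREM 2 (Separation on a Cone).** *Let $P$ be a convex cone containing $0$ in a real vector space, and let $C\subseteq P\times\mathbf R\times P$ be nonempty and convex. Suppose that*
$$(a,r,b)\in C\text{ and }a\le b\ \Longrightarrow\ r\le0.\tag{5}$$
*Then there is a price $p$ on $P$ such that, for every $(a,r,b)\in C$,*

*(i) $r+p(b)\le p(a)$;*

*(ii) $p(y)\le-r$ whenever $y\in P$ and $a+y\le b$.*

**Proof.** Replace $C$ by $\{\alpha c\mid\alpha\ge0,\ c\in C\}$. This preserves (5) and makes $C$ closed under addition. For $y\in P$, define
$$k(y)=\inf\{-r\mid(a,r,b)\in C,\ a+y\le b\},\qquad\inf\emptyset=\infty.$$
By (5), $k\ge0$, and $k(0)=0$. The function $k$ is nondecreasing, subadditive, and positively homogeneous.

Let $\mathcal K$ be the set of nondecreasing, subadditive, positively homogeneous functions $q:P\to[0,\infty]$ such that $q\le k$ and
$$r+q(y+b)\le q(y+a)\quad\text{for all }y\in P,\ (a,r,b)\in C.\tag{6}$$
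We check that $k$ satisfies (6). If $(a',r',b')\in C$ and $a'+(y+a)\le b'$, then $(a+a')+(y+b)\le b+b'$. Thus $k(y+b)\le-r-r'$, and taking the infimum over $(a',r',b')$ gives (6). So $k\in\mathcal K$.

The pointwise infimum of a nonempty chain in $\mathcal K$ belongs to $\mathcal K$. (Subadditivity is preserved because any two members of the chain are comparable.) By Zorn's lemma, $\mathcal K$ has a minimal element $p$.

To show that $p$ is additive, fix $z\in P$. If $p(z)=\infty$, monotonicity gives $p(y+z)=\infty=p(y)+p(z)$. If $p(z)<\infty$, define
$$q(y)=\inf_{\alpha\ge0}\,[p(y+\alpha z)-\alpha p(z)].$$
Monotonicity of $p$ gives $q\ge0$, and $\alpha=0$ gives $q\le p$. The function $q$ inherits monotonicity, subadditivity, and positive homogeneity from $p$. It satisfies (6), as one sees by applying (6) to $p$ at $y+\alpha z$ and taking infima. Hence $q\in\mathcal K$, and minimality gives $q=p$. Taking $\alpha=1$ yields $p(y)+p(z)\le p(y+z)$, so $p$ is additive.

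Finally, (i) is (6) with $y=0$, and (ii) follows from $p\le k$. ■

Part (ii) lets us prove that a particular value is finite. We need it only for $x_t$, and the next assumption is designed for that purpose.

**A.3.** *For each $t$, there are $\varepsilon>0$ and a good path $\langle y_s,v_s\rangle_{s\ge t}$ such that $y_t+\varepsilon x_t\in H_t$.*

In words, the economy could give away some fraction of $x_t$ at date $t$, with advance notice, at a finite loss. Neither the fraction nor the loss has to be uniform in $t$. Under (A.2), the assumption holds if for each $t$ a good path starts from $(1-\varepsilon)x_t$ for some $\varepsilon\in(0,1]$. It also holds if for each $t$ a good path starts from a relative algebraic interior point of $H_t$, because $H_t$ contains both $0$ and $x_t$.

Following McKenzie, we measure continuation payoffs relative to the fixed path. Let $B_t$ be the set of $(y,\omega)\in P_t\times\mathbf R$ for which some path from date $t$ has $y_t=y$ and
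$$\omega\le\liminf_{T\to\infty}\sum_{s=t}^{T-1}(v_s-u_s).$$
Then $(x_t,0)\in B_t$. Under (A.1), $B_t$ is convex, since the lower limit is superadditive on sequences that are bounded below. Prefixing a transition to a path shows that
$$(y,v,y')\in\Phi_t,\ (y',\omega)\in B_{t+1}\ \Longrightarrow\ (y,\,v-u_t+\omega)\in B_t.\tag{7}$$
The next lemma carries out Weitzman's induction with Theorem 2 as the separation step.

**LEMMA 1.** *Assume (A.1)–(A.3), and let $\langle x_t,u_t\rangle$ be weakly maximal. Then it has support prices such that, for all $t$,*
$$\omega+p_t(x_t)\le p_t(y)\quad\text{for all }(y,\omega)\in B_t.\tag{8}$$

**Proof.** We construct $p_t$ recursively so that it is finite on $H_t$ and satisfies (8).

At date $0$, let $C=\{(a,\omega,\bar x)\mid(a,\omega)\in B_0\}$. Weak maximality gives (5). Let $p_0$ be the price provided by Theorem 2. Part (i) is (8). By (A.3), there are $(a,\omega)\in B_0$ and $\varepsilon>0$ with $a+\varepsilon\bar x\le\bar x$. Part (ii) gives $p_0(\bar x)<\infty$, so $p_0$ is finite on $H_0$.

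Given $p_t$, let $C\subseteq P_{t+1}\times\mathbf R\times P_{t+1}$ consist of all triples
$$\big(a,\ \ v-u_t+\omega+p_t(x_t)-p_t(y),\ \ b\big)$$
with $(y,v,b)\in\Phi_t$, $p_t(y)<\infty$, and $(a,\omega)\in B_{t+1}$. This set is nonempty and convex.

To verify (5), suppose that $a\le b$. Then $(y,v,a)\in\Phi_t$ by (A.2), and $(y,v-u_t+\omega)\in B_t$ by (7). By (8) at date $t$, the middle coordinate is at most zero. Let $p_{t+1}$ be the price provided by Theorem 2.

By (A.3), there are $(a,\omega)\in B_{t+1}$, $\varepsilon>0$, and a transition $(y,v,a+\varepsilon x_{t+1})\in\Phi_t$ with $y\in H_t$. Since $p_t(y)<\infty$, these define an element of $C$, and part (ii) gives $p_{t+1}(x_{t+1})<\infty$.

Now apply part (i) twice. The choice $(a,\omega)=(x_{t+1},0)$ gives (2) whenever $p_t(y)<\infty$, and (2) is trivial otherwise. In particular, $p_{t+1}$ is finite on $H_{t+1}$. The choice $(y,v,b)=(x_t,u_t,x_{t+1})$ gives (8) at date $t+1$. ■

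**THEOREM 3.** *Assume (A.1)–(A.3). The path $\langle x_t,u_t\rangle$ is weakly maximal if and only if it has support prices satisfying (3). The prices can be chosen so that (3) holds with $\limsup$ in place of $\liminf$ along every feasible path for which $D_T$ has a finite limit.*

**Proof.** Sufficiency is Theorem 1. For necessity, take the prices of Lemma 1 and a good feasible path. By weak maximality, $D_*=\liminf_T D_T$ is finite. For every $t$ we have $(y_t,D_*-D_t)\in B_t$, so (8) gives
$$p_t(x_t)-p_t(y_t)\le D_t-D_*.$$
The right side has lower limit zero, and it tends to zero if $D_t$ converges. ■

To obtain (4), we ask that the stock can be reduced permanently.

**A.4.** *There are $\lambda\in[0,1)$ and a path $\langle z_t,w_t\rangle_{t\ge0}$ such that $z_t\le\lambda x_t$ for all $t$ and*
$$\limsup_{T\to\infty}\sum_{t=0}^{T-1}(w_t-u_t)>-\infty.$$

The case $z_t=0$ corresponds to the possibility of inaction assumed by Weitzman and by Coşar and Green. The case $z_t=\lambda x_t$ is the type of condition used by Ekeland and Scheinkman and by Kamihigashi. It covers discounted logarithmic utility, where scaling consumption by $\lambda>0$ changes the date-$t$ payoff by $\beta^t\log\lambda$.

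We can now state the main result.

**THEOREM 4.** *Assume (A.1), (A.2), and (A.4). The path $\langle x_t,u_t\rangle$ is optimal if and only if it has support prices satisfying (4). In that case $\sum_t(u_t-w_t)$ converges, and the prices can be chosen so that*
$$p_t(x_t)\le\frac1{1-\lambda}\sum_{s=t}^\infty(u_s-w_s)\quad\text{for all }t.\tag{9}$$

**Proof.** Sufficiency is Theorem 1. Suppose that the path is optimal. Put
$$Z_T=\sum_{t=0}^{T-1}(w_t-u_t),\qquad Z_\infty=\limsup_{T\to\infty}Z_T>-\infty.$$
Fix $t\ge1$. Since $z_t\le x_t$, (A.2) gives $(x_{t-1},u_{t-1},z_t)\in\Phi_{t-1}$. It is therefore feasible to follow $\langle x_s,u_s\rangle$ before date $t$ and $\langle z_s,w_s\rangle$ from then on. This path has $D_T=Z_T-Z_t$ for $T\ge t$, so optimality gives $Z_\infty\le Z_t$.

Since $t\ge1$ was arbitrary, $Z_\infty$ is finite and $\limsup_T Z_T\le\liminf_t Z_t$. Hence $Z_T\to Z_\infty$. It follows that $\langle z_s,w_s\rangle_{s\ge t}$ is good and that $(z_t,Z_\infty-Z_t)\in B_t$ for every $t\ge0$.

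Also $z_t+(1-\lambda)x_t\le x_t$, so this vector belongs to $H_t$, by (A.2) or by the definition of $H_0$. Thus (A.3) holds. An optimal path is weakly maximal, so Lemma 1 applies, and (8) gives
$$(1-\lambda)p_t(x_t)\le p_t(x_t)-p_t(z_t)\le Z_t-Z_\infty.$$
This is (9), and it implies (4). ■

## 5. CONTINUOUS PRICES AND AN EXACT CRITERION

When $V_t$ is a Banach space, one may want $p_t$ to lie in the cone $P_t^*$ of continuous positive linear functionals. Call $P_t$ *admissible* if it has an interior point, or if it is closed and $V_t=P_t-P_t$. The positive cone of every Banach lattice is admissible.

**PROPOSITION 1.** *Let $V_t$ be a Banach space with an admissible cone. Every finite-valued price on $P_t$ extends to an element of $P_t^*$. This applies to any support price $p_t$ if each $y\in P_t$ has a positive multiple in $H_t$.*

**Proof.** In both cases $V_t=P_t-P_t$, so a finite price extends to a positive linear functional. If $P_t$ has an interior point, the functional is bounded below on a ball and is therefore continuous. Otherwise, use the classical theorem that every positive linear functional on a Banach space ordered by a closed generating cone is continuous (Aliprantis and Tourky 2007, Chapter 2). The last claim holds because support prices are finite on $H_t$. ■

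We now return to the model of Coşar and Green, in which $V_t=V$ is a Banach space and $P_t=P$. Write (CG$n$) for their assumption (A.$n$). We use only the following:

- (CG2) Along every path, the partial sums of payoffs have lower limit less than $+\infty$.
- (CG3) There is a path $(\bar x,w_0),(0,w_1),(0,w_2),\dots$ whose partial sums have lower limit greater than $-\infty$.
- (CG4)–(CG6) There is free disposal within $P$, all states lie in $P$, and each $\Phi_t$ is convex.
- (CG7) For every $t$ and $h\in V$, there is $\alpha>0$ such that a path with finite continuation value starts from $x_t+\alpha h$ at date $t$.
- (CG9) $P$ has an interior point.

Their remaining assumptions concern the extendability of paths, nonsatiation, and differentiability of the value function.

**COROLLARY 1.** *Assume (CG2)–(CG6), and let $\langle x_t,u_t\rangle$ be optimal. Then there are prices $p_t$, finite on $H_t$ and with $p_0=0$, that satisfy (4). They satisfy (2) for all transitions at dates $t\ge1$ and for all transitions with $y\le\bar x$ at date $0$. Moreover, $p_t\in P^*$ for all $t$ if either*

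*(a) (CG7) and (CG9) hold, or*

*(b) $P$ is admissible and, for each $t\ge1$, every $y\in P$ has a positive multiple in $H_t$.*

**Proof.** Replace $\Phi_0$ by
$$\tilde\Phi_0=\{(y,v,y')\mid y\in P,\ (y_0,v,y')\in\Phi_0\text{ for some }y_0\le\bar x\}.$$
This preserves (A.1), (A.2), the reachable sets, and the feasible payoff streams. By (CG3), $\langle0,w_t\rangle_{t\ge0}$ is now a path with partial sums bounded below. By (CG2), the partial sums of $u_t$ are bounded above along a subsequence. So (A.4) holds with $z_t=0$, and Theorem 4 provides support prices satisfying (4).

At date $0$, inequality (2) for $\tilde\Phi_0$ with input $\bar x$ says that
$$v+p_1(y')\le u_0+p_1(x_1)$$
whenever $(y_0,v,y')\in\Phi_0$ and $y_0\le\bar x$. We may therefore reset $p_0=0$.

In case (b), apply Proposition 1. In case (a), take $y\in P$ and use (CG7) with $h=-y$. Since states lie in $P$, we get $\alpha y\le x_t$ for some $\alpha>0$. So $p_t(y)<\infty$, and Proposition 1 applies again. ■

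In either case, profit maximization holds against all feasible paths, and
$$\limsup_t p_t(x_t-y_t)\le\lim_t p_t(x_t)=0.$$
These are the two conclusions of Theorem 3 of Coşar and Green. Case (b) delivers them even for cones with empty interior. It applies, for example, in $L^2$ when at each date $t\ge1$ the economy can build any nonnegative stock of sufficiently small norm.

We next drop (A.3) and (A.4) and determine exactly when prices exist. The criterion is a dynamic form of the bounded-steepness condition of Gale (1967b).

A *tariff* at date $t$ is a subadditive, positively homogeneous function $k_t:P_t\to[0,\infty]$ with $k_t(0)=0$ and $k_t(x_t)<\infty$. A *detour* of length $T\ge1$ consists of transitions $(a_s,v_s,b_{s+1})\in\Phi_s$ for $0\le s<T$ and *imports* $g_s\in P_s$ for $0\le s\le T$, such that
$$a_s\le b_s+g_s\quad(0\le s\le T),\qquad\text{where }b_0=x_0,\ a_T=x_T.\tag{10}$$
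Its *gain* is $\sum_{s<T}(v_s-u_s)$.

**THEOREM 5.** *Assume (A.1), and let $\langle k_t\rangle$ be tariffs. The path $\langle x_t,u_t\rangle$ has support prices with $p_t\le k_t$ for all $t$ if and only if every detour has gain at most $\sum_{s\le T}k_s(g_s)$.*

**Proof.** Suppose that such prices exist, and consider a detour with $\sum_s k_s(g_s)<\infty$. By (10), $p_s(a_s)\le p_s(b_s)+k_s(g_s)$. Together with (2), this shows inductively that all $p_s(a_s)$ and $p_s(b_s)$ are finite. Summing (2) bounds the gain by
$$\sum_{s\le T}[p_s(a_s)-p_s(b_s)]\le\sum_{s\le T}k_s(g_s).$$

Conversely, fix $T$ and work in the cone $P_0\times\dots\times P_T$. Let $C$ consist of the triples
$$\Big(a,\ \sum_{s<T}(v_s-u_s)-c,\ b+g\Big).$$
Here $(a_s,v_s,b_{s+1})\in\Phi_s$ for $s<T$, $b_0=x_0$, $a_T=x_T$, $g_s\in P_s$, and $c$ is a real number with $c\ge\sum_s k_s(g_s)$. The inequalities in (10) are not imposed. The set $C$ is convex, and the hypothesis on detours gives (5).

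Theorem 2 provides a price on the product cone, which is the sum of prices $p_0,\dots,p_T$ on the factors. Apply part (ii) to the transitions of the fixed path with an import at a single date. This gives $p_s\le k_s$, and in particular $p_s(x_s)<\infty$. Next apply part (i) with $g=0$ and $c=0$, changing a single transition of the fixed path. After canceling finite terms, we obtain, for each $s<T$,
$$v+p_{s+1}(y')+p_s(x_s)\le u_s+p_{s+1}(x_{s+1})+p_s(y)\quad\text{for all }(y,v,y')\in\Phi_s.\tag{11}$$
Put $p_s=0$ for $s>T$.

The space $\prod_t\prod_{y\in P_t}[0,k_t(y)]$ is compact. Addition and multiplication by a fixed positive scalar are continuous on $[0,\infty]$. So the sequences in this space that satisfy (1) at all dates and (11) for $s<T$ form a closed set. These sets are nonempty and decrease with $T$. Any point of their intersection is the required sequence of prices. ■

**COROLLARY 2.** *Assume (A.1).*

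*(i) Support prices satisfying (4) exist if and only if there are nonnegative numbers $K_t\to0$ such that every detour with imports $g_s=\varepsilon_sx_s$, $\varepsilon_s\ge0$, has gain at most $\sum_sK_s\varepsilon_s$.*

*(ii) Let each $V_t$ be a Banach space with an admissible cone. Support prices $p_t\in P_t^*$ satisfying (4) exist if and only if there are nonnegative numbers $K_t\to0$ and $L_t$ such that every detour with imports $g_s=\varepsilon_sx_s+h_s$, $\varepsilon_s\ge0$, $h_s\in P_s$, has gain at most $\sum_s(K_s\varepsilon_s+L_s\|h_s\|)$.*

**Proof.** For necessity, apply Theorem 5 with $k_t=p_t$. Take $K_t=p_t(x_t)$ and, in (ii), $L_t=\|p_t\|$.

For sufficiency, apply Theorem 5 with the respective tariffs
$$k_t(g)=\inf\{K_t\varepsilon\mid g=\varepsilon x_t,\ \varepsilon\ge0\},$$
$$k_t(g)=\inf\{K_t\varepsilon+L_t\|h\|\mid g=\varepsilon x_t+h,\ \varepsilon\ge0,\ h\in P_t\}.$$
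In both cases $p_t(x_t)\le K_t\to0$. In the second, $p_t$ is finite, so Proposition 1 applies. ■

Thus, whatever the dimension of the state space, the existence of prices in (i) depends only on perturbations along the rays through the states $x_t$.

## 6. PRICES THAT ARE INTEGRALS

Coşar and Green (2016, note 2) conjecture that assumptions like those of Bewley (1972) can be adapted to their model so that prices on $L^\infty$ belong to $L^1$. We prove an integral representation that includes this case and needs neither bounded states nor interior points.

In this section, $(S_t,\Sigma_t,\mu_t)$ is a $\sigma$-finite measure space, and functions that agree almost everywhere are identified. The space $V_t$ is an *ideal* of real measurable functions: a vector space that contains every measurable $f$ with $|f|\le|g|$ for some $g\in V_t$. The cone $P_t$ consists of its nonnegative members. Examples are $L^q(\mu_t)$ and the space $L^0(\mu_t)$ of all measurable functions. An *integral price* has the form $y\mapsto\int\pi y\,d\mu_t$, with $\pi:S_t\to[0,\infty]$ measurable.

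The first step is a version of the decomposition of Yosida and Hewitt (1952) that allows infinite values. We omit the date.

**LEMMA 2.** *For every price $p$ on $P$ there is an integral price $I\le p$ with the following property. If $I(y)<\infty$ and $\eta>0$, there are measurable sets $A_n\uparrow S$ such that $p(y1_{A_n})\le I(y)+\eta$ for all $n$.*

**Proof.** Let $\mathcal G$ be the set of measurable $g:S\to[0,\infty]$ such that $\int gf\,d\mu\le p(f)$ for all $f\in P$. It contains $0$ and is closed under limits of increasing sequences. It is also closed under pairwise maxima, as one sees by splitting $f$ according to which function is larger.

Fix a measurable $h>0$ with $\int h\,d\mu\le1$. By the two closure properties, some $\pi\in\mathcal G$ maximizes $\int h\arctan(g)\,d\mu$, and then $g\le\pi$ a.e. for every $g\in\mathcal G$. Put $I(f)=\int\pi f\,d\mu$.

Let $I(y)<\infty$ and $\eta>0$. Call a measurable set $M$ *cheap* if $\mu(M)>0$ and
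$$p(y1_M)\le\int_M(\pi y+\eta h)\,d\mu.$$
Take a maximal family of disjoint cheap sets. It is countable, by $\sigma$-finiteness. Let $N$ be the complement of its union. By maximality,
$$p(y1_M)\ge\int_M(\pi y+\eta h)\,d\mu\quad\text{for all measurable }M\subseteq N.\tag{12}$$
In particular, $N\cap\{y=0\}$ is null.

Let $N'=N\cap\{y>0\}$, and define $g=\pi+\eta h/y$ on $N'$ and $g=0$ elsewhere. Given $f\in P$, choose nonnegative simple functions $\varphi_n$ increasing to $(f/y)1_{N'}$. By (1) and (12),
$$p(f)\ge p(\varphi_ny)\ge\int g\varphi_ny\,d\mu\ \uparrow\ \int gf\,d\mu.$$
Thus $g\in\mathcal G$, so $g\le\pi$ a.e. But $I(y)<\infty$ makes $\pi$ finite a.e. on $N'$, so $g>\pi$ a.e. there. Hence $N'$, and therefore $N$, is null.

Let $A_n$ be the union of $N$ and the first $n$ members of the family, or all of them if there are fewer. Additivity gives $p(y1_{A_n})\le I(y)+\eta$. ■

The next assumption refers to the path $\langle z_t,w_t\rangle$ of (A.4).

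**A.5.** *For every $t$, every $(y,v,y')\in\Phi_t$, and all measurable $A_n\uparrow S_t$, there are measurable $A_n'\subseteq A_n$ with $A_n'\uparrow S_t$ and transitions*
$$\big(y1_{A_n'}+z_t1_{S_t\setminus A_n'},\ v_n,\ y_n'\big)\in\Phi_t$$
*such that $v_n\to v$, $y_n'\to y'$ a.e., and $y_n'\ge\min(y',z_{t+1})$.*

When $z=0$, this is an exclusion assumption in the spirit of Bewley: losing the input on a vanishing set has a vanishing effect on payoff and output.

**THEOREM 6.** *In the setting of this section, assume (A.1), (A.2), (A.4), and (A.5). The path $\langle x_t,u_t\rangle$ is optimal if and only if it is supported by integral prices whose densities satisfy $\int\pi_tx_t\,d\mu_t\to0$.*

**Proof.** Sufficiency is Theorem 1. For necessity, take $p_t$ from Theorem 4 and the corresponding $I_t$ from Lemma 2. On the set where $p_t$ is finite, define $\sigma_t=p_t-I_t$. This function is nonnegative, additive, and positively homogeneous, and hence nondecreasing. Write
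$$r_t=u_t+p_{t+1}(x_{t+1})-p_t(x_t).$$

*Step 1: $\sigma_t(x_t)=0$ for all $t$.* Put $d_t=x_t-z_t$, so that $(1-\lambda)x_t\le d_t\le x_t$. Fix $\eta>0$ and apply Lemma 2 to $d_t$. Apply (A.5) to the resulting sets and to the transition $(x_t,u_t,x_{t+1})$. The inputs are $z_t+d_t1_{A_n'}$, and their values are at most
$$p_t(z_t)+I_t(d_t)+\eta=p_t(x_t)-\sigma_t(d_t)+\eta.$$
The outputs satisfy $y_n'\ge z_{t+1}$, so
$$p_{t+1}(y_n')\ge p_{t+1}(z_{t+1})+I_{t+1}(y_n'-z_{t+1}).$$
By Fatou's lemma,
$$\liminf_n p_{t+1}(y_n')\ge p_{t+1}(z_{t+1})+I_{t+1}(d_{t+1})=p_{t+1}(x_{t+1})-\sigma_{t+1}(d_{t+1}).$$
Substitute these bounds into (2), let $n\to\infty$, and then let $\eta\to0$. The result is $\sigma_t(d_t)\le\sigma_{t+1}(d_{t+1})$.

This nonnegative, nondecreasing sequence is bounded above by $p_t(x_t)$, which tends to zero. It therefore vanishes identically. Since $(1-\lambda)x_t\le d_t$, we get $\sigma_t(x_t)=0$. Hence $p_t(f)=I_t(f)$ whenever $0\le f\le x_t$.

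*Step 2: the prices $I_t$ satisfy (2).* Let $(y,v,y')\in\Phi_t$. We may assume $I_t(y)<\infty$. Apply Lemma 2 to $y$, and then (A.5) to this transition. By (2) and Step 1,
$$v_n+I_{t+1}(y_n')\le v_n+p_{t+1}(y_n')\le r_t+I_t(y)+\eta+I_t\big(z_t1_{S_t\setminus A_n'}\big).$$
The last term tends to zero by dominated convergence. Using Fatou's lemma and letting $\eta\to0$, we obtain
$$v+I_{t+1}(y')\le r_t+I_t(y).$$
By Step 1, $r_t=u_t+I_{t+1}(x_{t+1})-I_t(x_t)$ and $I_t(x_t)=p_t(x_t)\to0$. ■

This proves the conjecture in the following form. Let $V=L^\infty$ over a probability space. Assume the hypotheses of Corollary 1(a), and (A.5) with $z=0$ at dates $t\ge1$. The technology $\tilde\Phi_0$ ignores its input, so it also satisfies (A.5). We can therefore use Theorem 6 in place of Theorem 4 in the proof of that corollary. The resulting prices are finite on the constant function $1$, so their densities belong to $L^1$.

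In stochastic models, (A.5) usually needs no separate verification. Let $\langle\mathcal F_t\rangle$ be a filtration on a probability space $\Omega$. Let $V_t$ be an ideal of $\mathcal F_t$-measurable random vectors in $\mathbf R^m$, viewed as functions on $S_t=\Omega\times\{1,\dots,m\}$. Call the technology *local* if
$$\Phi_t=\{(y,\mathbf E\xi,y')\mid(y,\xi,y')\in Q_t\}$$
for sets $Q_t\subseteq P_t\times L^1\times P_{t+1}$ such that $1_Aq+1_{\Omega\setminus A}\tilde q\in Q_t$ whenever $q,\tilde q\in Q_t$ and $A\in\mathcal F_t$. That is, the choice between two activities may depend on current information.

**COROLLARY 3.** *Let the technology be local, and assume (A.1), (A.2), and (A.4). The path $\langle x_t,u_t\rangle$ is optimal if and only if there is an adapted process $\pi_t$ with values in $[0,\infty]^m$ such that the prices $y\mapsto\mathbf E[\pi_t\cdot y]$ support it and $\mathbf E[\pi_t\cdot x_t]\to0$.*

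**Proof.** We verify (A.5). Given $A_n\uparrow S_t$, let
$$\Omega_n=\{\omega\mid(\omega,i)\in A_n\text{ for all }i\},\qquad A_n'=\Omega_n\times\{1,\dots,m\}.$$
Then $\Omega_n\in\mathcal F_t$ and $\Omega_n\uparrow\Omega$. Choose elements of $Q_t$ representing $(y,v,y')$ and $(z_t,w_t,z_{t+1})$. Use the first on $\Omega_n$ and the second elsewhere. The expected payoffs tend to $v$ by dominated convergence, and the outputs $y'1_{\Omega_n}+z_{t+1}1_{\Omega\setminus\Omega_n}$ have the required properties. ■

## 7. DISCUSSION

Coşar and Green separate at each date independently and use differentiability to link prices at adjacent dates. Weitzman's induction makes that link automatically, and we have borrowed it. The final step of their proof also treats the payoff series as convergent. In Theorem 4, the only series that must converge is $\sum_t(u_t-w_t)$, and its convergence is deduced from optimality.

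Prices that are finite on only part of the commodity space are familiar from static equilibrium theory. They appear in Peleg and Yaari (1970), and in the device of working in the order ideal generated by the aggregate endowment, as in Araujo and Monteiro (1989). That device restores an interior point when a single bundle dominates all attainable bundles. Here the reachable sets need not be order bounded, the spaces need not be lattices, and (2) holds on the whole technology. We also impose no properness condition of the kind introduced by Mas-Colell (1986).

The removal of singular parts in Section 6 follows the tradition of Bewley (1972) and Radner (1973). In our argument it is the TVC that eliminates them.

Three examples mark the limits of the results. The first adapts a standard static example of unbounded marginal utility.

*Infinite prices cannot be avoided.* Let $V_t=\ell^q$ with $1\le q\le\infty$, and let $0<\beta<1$. Put $\bar x^k=16^{-k}$ for $k\ge1$, and
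$$U(c)=\sum_k2^{-k}\sqrt{c^k},\qquad\Phi_t=\{(y,v,y')\mid0\le y'\le y,\ v\le\beta^tU(y-y')\}.$$
Take $x_t=\beta^{2t}\bar x$ and $u_t=\beta^tU(x_t-x_{t+1})$. Assumptions (A.1), (A.2), and (A.4) hold, with $z=0$. At every date, the discounted marginal utility of good $k$ is
$$\pi^k=2^{k-1}/\sqrt{1-\beta^2}.$$
By termwise concavity, the price $p(y)=\sum_k\pi^ky^k$ supports the path. Since $p(\bar x)<\infty$, we have $p(x_t)\to0$, so the path is optimal.

Small changes of either sign in the $k$th coordinate of $x_{t+1}$ are feasible. Thus any support price at date $t+1$ must give the $k$th unit vector the value $\pi^k$. These values are unbounded, so no continuous functional will do. Moreover, every such price is infinite at the bundle $(2^{-k})_k$.

*Free disposal cannot be dropped from Theorem 4.* Let $P_t=\mathbf R^2_+$ and $\bar x=0$. At date $0$, the payoff is zero and any output with $0\le y^1\le y^2\le1$ is possible. At date $1$, an input with $y^1\ge y^2$ yields zero output and any payoff up to $y^2+\sqrt{y^1-y^2}$. Later outputs and payoffs are zero.

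The path with $x_1=(1,1)$ and $u_1=1$ is optimal, and (A.1) and (A.4) hold. Support would require $\sqrt\delta\le\delta\,p_1(1,0)$ for every $\delta>0$. This is impossible because $p_1(1,0)\le p_1(x_1)<\infty$.

*Convexity and free disposal alone do not suffice.* Modify the preceding example to have one good. Let date $0$ produce any output in $[0,1]$, and let date $1$ accept inputs $y\ge1$ and pay up to $\sqrt{y-1}$. Then (A.1) and (A.2) hold, and the path with $x_1=1$ and $u_1=0$ is optimal. It violates (A.3), and the same argument shows that it has no support prices.

Because we use convexity and nonnegative stocks, our results do not subsume those for nonconcave problems or unrestricted states. We have also proved the integral representation only under (A.4), and not in the wider setting of Theorem 3.

## 8. THE NO-PONZI CONDITION UNDER UNCERTAINTY

Sims (1994) argued that household optimality rules out explosive government debt. Coşar and Green formalize this in a deterministic economy, using first-order conditions. Corollary 3 extends the argument to unbounded shocks, kinked utility, and binding constraints. For differentiable utility and interior consumption, the TVC below is of the type established by Kamihigashi (2003, 2005).

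Let $e_t>0$ be after-tax income and $R_t>0$ the gross real return on government bonds, both adapted to $\langle\mathcal F_t\rangle$. The state is the wealth of a representative household, with $V_t=L^0(\mathcal F_t)$ and $\bar x>0$. The discount factor is $\beta\in(0,1)$, and utility $U:[0,\infty)\to[-\infty,\infty)$ is concave and strictly increasing.

Let $Q_t$ consist of the triples $(y,\xi,y')$ with $\xi$ integrable for which some consumption $c\in P_t$ and bond holding $b\in P_t$ satisfy
$$c+b\le y,\qquad\xi\le\beta^tU(c),\qquad0\le y'\le e_{t+1}+R_{t+1}b.$$
This technology is local and satisfies (A.1) and (A.2).

Consider an optimal plan with $x_t=c_t+b_t$, $x_{t+1}=e_{t+1}+R_{t+1}b_t$, integrable $U(c_t)$, and $u_t=\beta^t\mathbf EU(c_t)$. Suppose that for some $\lambda\in[0,1)$,
$$\sum_t\beta^t\,\mathbf E[U(c_t)-U(\lambda c_t)]<\infty.$$
This holds for bounded or logarithmic utility, and for power utility when lifetime utility is finite. Scaling consumption and bonds by $\lambda$ then verifies (A.4) with $z_t=\lambda x_t$.

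Let $\pi_t$ be given by Corollary 3. It is finite almost surely because $x_t>0$. Let $A\in\mathcal F_t$ be an event on which $\pi_t$ is bounded. We apply (2) to three deviations, adjusting input and output in each case.

(i) Replace $c_t$ on $A$ by a rational constant $\gamma>0$. Varying $A$ and $\gamma$ gives
$$\beta^t[U(\gamma)-U(c_t)]\le\pi_t(\gamma-c_t)\quad\text{a.s.}$$
Hence $\pi_t$ is a supergradient of $\beta^tU$ at $c_t$, and in particular $\pi_t>0$.

(ii) Buy one more bond on $A$. Varying $A$ gives $\mathbf E[\pi_{t+1}R_{t+1}\mid\mathcal F_t]\le\pi_t$.

(iii) Hold no bonds. This gives $\mathbf E[\pi_tb_t]\le\mathbf E[\pi_{t+1}R_{t+1}b_t]$.

By (ii), the inequality in (iii) is an equality, and both sides are finite. When the bond market clears, $b_t$ is government debt and $\tau_t=R_tb_{t-1}-b_t$ is the primary surplus. Iterating the equality gives
$$\mathbf E[\pi_0b_0]=\sum_{t=1}^T\mathbf E[\pi_t\tau_t]+\mathbf E[\pi_Tb_T].$$
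Since $0\le b_T\le x_T$, the household's TVC yields both the no-Ponzi condition and the government's present-value budget constraint:
$$\lim_{T\to\infty}\mathbf E[\pi_Tb_T]=0,\qquad\mathbf E[\pi_0b_0]=\sum_{t=1}^\infty\mathbf E[\pi_t\tau_t].$$

## NOTES

1. Coşar and Green also allow the payoff $-\infty$. Such transitions can be deleted when the candidate path has real payoffs, as it does in their theorem. A path that uses one cannot improve on the candidate, and such a transition trivially satisfies the profit inequality at finite prices.

2. If $F=\{y\in P\mid p(y)<\infty\}$, the formula $p(y-z)=p(y)-p(z)$ extends $p$ from $F$ to a positive linear functional on $F-F$. Support prices are therefore ordinary linear functionals on the span of the reachable states.

## REFERENCES

Aliprantis, C. D. and R. Tourky (2007) *Cones and Duality*. Providence, RI: American Mathematical Society.

Araujo, A. and P. K. Monteiro (1989) Equilibrium without uniform conditions. *Journal of Economic Theory* 48, 416–427.

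Bachir, M. and J. Blot (2017) Discrete time Pontryagin principles in Banach spaces. arXiv:1705.06443.

Bewley, T. F. (1972) Existence of equilibria in economies with infinitely many commodities. *Journal of Economic Theory* 4, 514–540.

Brock, W. A. (1970) On existence of weakly maximal programmes in a multi-sector economy. *Review of Economic Studies* 37, 275–280.

Coşar, A. K. and E. J. Green (2016) Necessary and sufficient conditions for dynamic optimization. *Macroeconomic Dynamics* 20, 667–684.

Ekeland, I. and J. A. Scheinkman (1986) Transversality conditions for some infinite horizon discrete time optimization problems. *Mathematics of Operations Research* 11, 216–229.

Frankowska, H. and N. Sagara (2018) Value functions and optimality conditions for nonconvex variational problems with an infinite horizon in Banach spaces. arXiv:1801.00400.

Fuchssteiner, B. (1974) Sandwich theorems and lattice semigroups. *Journal of Functional Analysis* 16, 1–14.

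Gale, D. (1967a) On optimal development in a multi-sector economy. *Review of Economic Studies* 34, 1–18.

Gale, D. (1967b) A geometric duality theorem with economic applications. *Review of Economic Studies* 34, 19–24.

Kamihigashi, T. (2001) Necessity of transversality conditions for infinite horizon problems. *Econometrica* 69, 995–1012.

Kamihigashi, T. (2003) Necessity of transversality conditions for stochastic problems. *Journal of Economic Theory* 109, 140–149.

Kamihigashi, T. (2005) Necessity of the transversality condition for stochastic models with bounded or CRRA utility. *Journal of Economic Dynamics and Control* 29, 1313–1329.

Keimel, K. (2008) Topological cones: Functional analysis in a $T_0$-setting. *Semigroup Forum* 77, 109–142.

Khlopin, D. V. (2019) Necessary conditions in infinite-horizon control problem that need no asymptotic assumptions. arXiv:1910.12092.

Mas-Colell, A. (1986) The price equilibrium existence problem in topological vector lattices. *Econometrica* 54, 1039–1053.

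McKenzie, L. W. (1974) Turnpike theorems with technology and welfare function variable. In J. Łoś and M. W. Łoś (eds.), *Mathematical Models in Economics*. Amsterdam: North-Holland.

McKenzie, L. W. (1976) Turnpike theory. *Econometrica* 44, 841–865.

Michel, P. (1990) Some clarifications on the transversality condition. *Econometrica* 58, 705–723.

Papageorgiou, N. S. (1994a) Optimal programs and their price characterization in a multisector growth model with uncertainty. *Proceedings of the American Mathematical Society* 122, 227–240.

Papageorgiou, N. S. (1994b) Support prices for weakly maximal programs of a growth model with uncertainty. *Commentationes Mathematicae Universitatis Carolinae* 35, 581–595.

Peleg, B. and M. E. Yaari (1970) Markets with countably many commodities. *International Economic Review* 11, 369–377.

Radner, R. (1973) Optimal stationary consumption with stochastic production and resources. *Journal of Economic Theory* 6, 68–90.

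Roth, W. (2000) Hahn–Banach type theorems for locally convex cones. *Journal of the Australian Mathematical Society, Series A* 68, 104–125.

Sims, C. A. (1994) A simple model for study of the determination of the price level and the interaction of monetary and fiscal policy. *Economic Theory* 4, 381–399.

Weitzman, M. L. (1973) Duality theory for infinite horizon convex models. *Management Science* 19, 783–789.

Yosida, K. and E. Hewitt (1952) Finitely additive measures. *Transactions of the American Mathematical Society* 72, 46–66.

Zilcha, I. (1976) Characterization by prices of optimal programs under uncertainty. *Journal of Mathematical Economics* 3, 173–183.
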